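# When Are Shadow Values Markov? Euler Equations for Concave or Lipschitz Discrete-Continuous Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobrescu and Shanker (2024) state that optimal policies of discrete-continuous stochastic programs satisfy an Euler equation whose multipliers are functions of the current state. We show that their hypotheses do not guarantee this, and prove three results in its place. First, for any horizon and unbounded rewards, we construct recursive multipliers that forget their history outside a Lebesgue-null set of states. We assume differentiability and the Kuhn–Tucker constraint qualification at optimal actions, an integrability condition, and either concave-affine primitives or locally Lipschitz value functions. No interiority, Slater or rank condition is needed. Second, we characterize the laws of additive transitory shocks that yield Markov multipliers in every problem of the Lipschitz class. Third, for shocks with independent coordinates, we reduce the characterization to an explicit test on histograms. In any dimension, full information dimension is sufficient, even without a density, while being atomless with full support is not.

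**Key Words:** discrete and continuous choices, Euler equation, Markov multipliers, non-concave dynamic programming, singular shocks

**JEL Classification:** C61, C63

## 1. Introduction

Many methods for stochastic dynamic optimization work with the Euler equation. Time iteration and the endogenous grid method (Carroll, 2006), for instance, store the shadow value of the continuous state as a function of the current state. They therefore presuppose that multipliers exist and that they are Markov. Discrete choices, binding constraints and unbounded rewards put both properties in doubt.

Theorem 1 of Dobrescu and Shanker (2024), henceforth DS, asserts both properties for concave rewards, affine constraints and transitions, and a two-period Slater condition. There are two obstacles. Agents with different histories may reach the same kink of the value function with different shadow values. In addition, unbounded rewards may create a constraint that has no multiplier. Section 2.3 shows that each can occur under the hypotheses of DS, so their statement must be corrected before it can be extended.

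Our first contribution is an existence theorem for any horizon (Theorem 1). Under differentiability, a weak constraint qualification and an integrability condition, it covers concave-affine problems as well as non-concave problems with locally Lipschitz values. The multipliers follow a recursion in the state and the current shadow value. This recursion resets to the gradient of the true value function at every state outside a Lebesgue-null set.

Second, we determine exactly which additive transitory shocks deliver Markov multipliers throughout the Lipschitz class (Theorem 2). One might expect the answer to be the laws with a density, since only these make every Lipschitz function differentiable almost surely (Alberti and Marchese, 2016; De Philippis and Rindler, 2016). The true class is strictly larger.

Third, for shocks with independent coordinates, we describe this class explicitly (Theorem 3). Neighbouring bins of the shock's histogram must have nearly equal mass along some sequence of resolutions. We also apply Theorem 1 to an infinite-horizon housing model with non-concave utility.

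Our results relate to three strands of work.

- *Convex problems.* Weitzman (1973) and Zilcha (1976) construct support prices by forward induction, an idea we use. Rockafellar and Wets (1983), Pennanen and Perkkiö (2022) and Álvarez et al. (2026) obtain finite-horizon multipliers under recourse conditions. These multipliers may depend on the whole history.
- *Recursive multipliers.* Rincón-Zapatero and Santos (2009) obtain differentiability in concave models under a rank condition. The closest work is Marimon and Werner (2021), who show that multipliers at kinks must be selected consistently over time. Carrying a shadow value as a state goes back at least to Kydland and Prescott (1980).
- *Non-concave problems.* Clausen and Strub (2020) and Rincón-Zapatero (2020) treat interior choices. Morand et al. (2018) prove envelope theorems for Lipschitz programs. Mordukhovich and Sagara (2019) derive Euler inclusions when optimal actions remain feasible at all nearby states. In deterministic control, Clarke and Vinter (1987) select costates from the generalized gradient of the value function.

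To our knowledge, the reset property in this generality and the two characterizations of shock laws are new.

Section 2 sets up the problem. Section 3 gives the existence theorem, and Section 4 the results on shocks. Section 5 contains the application, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. General setup and preliminary considerations

**2.1. Notation.** We write $|\cdot|$ for the Euclidean and operator norms. *Measurable* means universally measurable. A function is *superlinear* if it is concave and positively homogeneous. Primes denote next-period variables, except in Appendix A.4, where they denote derivatives.

**2.2. The dynamic optimization problem.** Time is $t=0,\dots,T$, with $T\le\infty$. The problem consists of:

1. a state $x=(s,m)\in S\times\mathbb R^n$, where $s$ collects the exogenous and discrete states;
2. an action $(d,y)\in D\times\mathbb R^{N_Y}$, feasible if $g_t(s,m,d,y)\ge0$ in $\mathbb R^{N_g}$;
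3. a reward $u_t(s,m,d,y)\in\mathbb R\cup\{-\infty\}$;
4. transitions $s'=G_t(s,d,\eta)$ and $m'=F_t(s,d,y,\eta)$, where $\eta=\eta_{t+1}$ and the Euclidean-valued innovations $\eta_1,\eta_2,\dots$ are independent of each other and of $x_0$.

The spaces $S$ and $D$ are standard Borel, and all primitives are Borel. We call $d$ the discrete choice, although $D$ need not be countable, and $y$ the post-state. All restrictions on $(m,y)$ are included in $g_t$ or $u_t$. Shocks that matter only through $m$ may be omitted from $s$, which strengthens any Markov property.

A *plan* is a sequence of almost surely feasible actions, each a Borel function of the innovations observed so far. It is *integrable* if $\mathbb E\sum_j|u_j|<\infty$. Let $v_t(x)$ be the supremum of $\mathbb E\sum_{j\ge t}u_j$ over plans from $x$. If $T<\infty$, values and shadow values dated $T+1$ are zero. Like DS, we take the existence of a solution as given.

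**Assumption 1.** *Every plan has $\mathbb E\sum_j u_j^+<\infty$. The functions $v_t$ are Borel, and*

$$v_t(x)\ge u_t(s,m,d,y)+\mathbb E\,v_{t+1}(x')\tag{1}$$

*for every feasible action with $u_t>-\infty$ and $\mathbb E\,v_{t+1}(x')^-<\infty$. There are a Borel policy and Borel sets $X_t$ such that, from each $x\in X_t$, the policy is optimal with finite value, gives equality in (1), and leads to $X_{t+1}$ almost surely.*

Unless stated otherwise, $x\in X_t$, $(d,y)$ is the policy's action, and $x'=(s',m')$ is the resulting state. Derivatives are evaluated there, and $B=\partial_yF_t(s,d,y,\eta)$.

**2.3. Euler equation challenges.** The first order conditions of the S-function of DS are

$$\begin{gathered}\lambda=\nabla_mu_t+(\partial_mg_t)^\top\mu,\qquad 0=\nabla_yu_t+(\partial_yg_t)^\top\mu+\mathbb E[B^\top\lambda'],\\ \mu\ge0,\qquad \mu\cdot g_t=0,\end{gathered}\tag{E}$$

where $\mathbb E|B^\top\lambda'|<\infty$. Given a law of $x_0$ on $X_0$, an *Euler process* is an adapted sequence $(\lambda_t,\mu_t)$ satisfying (E) almost surely, with expectations conditional on the history. It is *Markov at $t$* if $(\lambda_t,\mu_t)$ is almost surely a measurable function of $x_t$.

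DS assume that $u_t$ is concave and is continuously differentiable near the optimum, and that $g_t$ and $F_t$ are affine. They also assume that some post-state makes the constraints at $t$ and $t+1$ strictly slack when the optimal action at $t+1$ is held fixed. They conclude that there is an Euler process that is Markov at every date. Both examples below satisfy these hypotheses.

**Example 1 (No Markov multipliers).** Let $T=2$. At date 0 there is no choice, and $m_1$ is 3 or 5 with equal probability. At date 1 the agent chooses $y\in[0,m_1]$, receives $\log(m_1-y)$, and moves to $m_2=y$. At date 2 the reward is $y$, subject to $y\le m_2$ and $8y\le m_2+7$. There is no other state at date 2.

The function $v_2$ has slopes $1$ and $1/8$ on the two sides of $m_2=1$. Both types therefore choose $y_1=1$, and the post-state $2$ verifies the Slater condition. Equation (E) gives $\lambda_2=1/(m_1-1)$, which takes two values at the single state $m_2=1$.

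This is a version of the consistency problem of Marimon and Werner (2021). Inserting periods of forced storage before the last date shows that no fixed number of lagged states can replace $\lambda$ in general.

**Example 2 (No multipliers).** Let $T=1$, let $w$ be lognormal, and let $a>\mathbb Ew$. At date 0 the agent chooses $y\in[0,2]$, receives $-ay$, and moves to $m_1=y$. At date 1 there is no choice, and the reward is $-\exp(-w(m_1-1))$. The objective is $-\infty$ for $y<1$ and strictly decreasing for $y\ge1$. Thus $y=1$ is optimal and interior, but (E) would require $a=\mathbb Ew$.

Some integrability hypothesis is therefore unavoidable. We also drop the sign restriction $\lambda\ge0$ of DS, which fails for the terminal reward $-m$.

## 3. The Euler equation

**3.1. Main necessary conditions.** The following assumptions are imposed at every $t$ and $x\in X_t$. A pair $(\tilde m,\tilde y)$ is *feasible* if $g_t(s,\tilde m,d,\tilde y)\ge0$. Define

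$$C=\{(h,k):\partial_mg_{t,i}\,h+\partial_yg_{t,i}\,k\ge0\text{ for every binding }i\},$$

and let $C_y$ be the projection of $C$ on the $k$ coordinates.

**Assumption D.** *The functions $u_t(s,\cdot,d,\cdot)$ and $g_t(s,\cdot,d,\cdot)$ are differentiable at $(m,y)$, and $F_t(s,d,\cdot,\eta)$ is differentiable at $y$. For each $(h,k)\in C$ there are feasible pairs $(m+\epsilon h_\epsilon,y+\epsilon k_\epsilon)$, for all small $\epsilon>0$, with $(h_\epsilon,k_\epsilon)\to(h,k)$.*

The second sentence is the Kuhn–Tucker constraint qualification. It is automatic for affine constraints, including equalities.

We need only one of the next two assumptions.

**Assumption L.** *There are Borel functions $K_t$ such that $v_t(s,\cdot)$ is $K_t(x)$-Lipschitz near $m$ and $\mathbb E[K_{t+1}(x')|B|]<\infty$. There is an integrable $\kappa(\eta)$, which may depend on $(t,x)$, such that*

$$v_{t+1}\big(s',F_t(s,d,y+k,\eta)\big)-v_{t+1}(x')\ge-\kappa\,|(h,k)|\quad\text{a.s.}\tag{2}$$

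*for every feasible $(m+h,y+k)$ near $(m,y)$.*

Call a plan *frozen at $x$* if its discrete choices, as functions of the innovations, are those of the policy started at $x$. Let $V_t(x;\tilde m)$ be the supremum of the payoffs of integrable frozen plans from $(s,\tilde m)$. This is the future choice-specific value of DS.

**Assumption C.** *For fixed $(s,d,\eta)$, the maps $g_t$ and $F_t$ are affine, and $u_t$ is concave on the feasible set. Moreover:*

*(i) every $\tilde m$ near $m$ admits an integrable frozen plan;*

*(ii) there is a polyhedral cone $N\supset C_y$, whose interior meets $C_y$, such that every post-state $y+k$ with $k\in N$ small has an integrable frozen continuation.*

Under the hypotheses of DS, Assumption C adds a single requirement, the one that fails in Example 2: post-states of feasible pairs near $(m,y)$ have integrable frozen continuations. Indeed, a Slater point near $y$ then gives (i) and allows $N=C_y$.

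Define the lower derivative

$$\mathrm Dv_t(x,h)=\liminf_{\epsilon\downarrow0,\ \tilde h\to h}\frac{v_t(s,m+\epsilon\tilde h)-v_t(x)}{\epsilon}.$$

Call $x$ *regular* if $\mathrm Dv_t(x,\cdot)$ is linear, and denote its gradient by $\nabla v_t(x)$. Every point of differentiability is regular.

**Theorem 1 (Necessary conditions with resets).** *Let Assumptions 1 and D hold, together with L or C. There are non-empty compact convex sets $L_t(x)\subset\mathbb R^n$, depending measurably on $x\in X_t$, and measurable functions $\mu_t$ and $\Psi_t$, such that:*

1. *For every $x\in X_t$ and $\lambda\in L_t(x)$, (E) holds with $\mu=\mu_t(x,\lambda)$ and $\lambda'=\Psi_t(x,\lambda,\eta)$. Moreover, $\lambda'\in L_{t+1}(x')$ almost surely.*
2. *At every regular state, $L_t(x)=\{\nabla v_t(x)\}$. For each $s$, the set of $m$ such that $(s,m)\in X_t$ is not regular is Lebesgue-null.*
3. *Under L, each $\lambda\in L_t(x)$ satisfies $|\lambda|\le K_t(x)$. Under C, each is a supergradient of $V_t(x;\cdot)$ at $m$.*

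Selecting $\lambda_0\in L_0(x_0)$ measurably and iterating $\Psi_t$ gives an Euler process. Once a regular state has been visited, $\lambda_t$ depends only on the most recent such state and the innovations since then.

**3.2. The Euler equation in practice.** Suppose that at $x$ some matrix $J$ satisfies

$$\partial_mg_{t,i}+\partial_yg_{t,i}\,J=0\quad\text{for every binding }i.\tag{3}$$

This is weaker than linear independence of the binding gradients in $y$. Then (E) gives

$$\lambda\cdot h=\nabla_mu_t\cdot h+\nabla_yu_t\cdot Jh+\mathbb E[\lambda'\cdot BJh].$$

Let $\omega_t(x,h)=\max\{(\lambda-\tilde\lambda)\cdot h:\lambda,\tilde\lambda\in L_t(x)\}$. Subtracting the identities for $\lambda$ and $\tilde\lambda$ yields

$$\omega_t(x,h)\le\mathbb E\,\omega_{t+1}(x',BJh).\tag{4}$$

This adapts the argument of Rincón-Zapatero and Santos (2009).

**Corollary 1.** *Consider the setting of Theorem 1.*

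1. *If the conditional law of $m_t$ given $s_t$ has a density for every $t\ge1$, then there is an Euler process that is Markov at all dates.*
2. *If $T<\infty$ and (3) is solvable at every non-regular state, then every $L_t(x)$ is a singleton.*

Part 1 follows from Fubini's theorem, and part 2 from (4) by backward induction.

## 4. Markov multipliers under additive shocks

**4.1. Setup.** Let $\nu$ be a probability law on $\mathbb R^n$. Call a date $t\ge1$ *$\nu$-shocked* if, along the optimal process,

$$m_t=\hat m_t+e_t,\qquad e_t\sim\nu\text{ independent of }(s_t,\hat m_t).$$

A *scale average* is a finitely supported probability $\pi$ on $(0,\infty)$. A sequence $(\pi_j)$ is *vanishing* if $\max\operatorname{supp}\pi_j\to0$. Put

$$\Delta^\pi f(m,h)=\int\frac{f(m+\epsilon h)-f(m)}{\epsilon}\,\pi(d\epsilon).$$

For a triple $\mathbf h=(h_1,h_2,h_3)$ of vectors with sum zero, let

$$\Gamma_\pi(f,\mathbf h)=\sum_{i=1}^3\int\Delta^\pi f(e,h_i)\,\nu(de),\qquad \Gamma_\pi(\mathbf h)=\sup_{f\ 1\text{-Lipschitz}}|\Gamma_\pi(f,\mathbf h)|.$$

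Call $\nu$ *smoothing* if some vanishing sequence has $\Gamma_{\pi_j}(\mathbf h)\to0$ for every such triple. This condition involves $\nu$ alone.

**4.2. Main results on shocks.**

**Theorem 2 (Exact condition for Markov multipliers).** *Consider all problems satisfying Assumptions 1, D and L, with any initial law on $X_0$. The following are equivalent.*

1. *The law $\nu$ is smoothing.*
2. *Every problem has an Euler process that is Markov at date 0 and at all $\nu$-shocked dates.*
3. *Every problem in which all dates $t\ge1$ are $\nu$-shocked has an Euler process that is Markov at all dates.*

*If $\nu$ is not smoothing, statement 2 already fails for an infinite-horizon problem with countable $D$, primitives affine in $(m,y)$, and Assumption C satisfied.*

To make the condition explicit, partition $\mathbb R^n$ into half-open dyadic cubes of side $2^{-k}$, and set

$$R_k(\nu)=\sum_{Q\sim\tilde Q}|\nu(Q)-\nu(\tilde Q)|,$$

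where the sum is over unordered pairs of cubes sharing a face. Call $\nu$ *flat* if $\liminf_kR_k(\nu)=0$.

**Theorem 3 (Histogram test).** *Every flat law is smoothing. If $\nu$ has independent coordinates, in particular if $n=1$, then $\nu$ is smoothing if and only if it is flat.*

Let $H_k$ be the entropy, in bits, of the level-$k$ partition under $\nu$. When $H_0<\infty$, the upper information dimension of $\nu$ is $\limsup_kH_k/k$.

**Corollary 2.** *A law is smoothing if it has a density or has upper information dimension $n$. There are non-smoothing atomless laws with support $[0,1]^n$ and information dimension arbitrarily close to $n$.*

For example, let $e$ have independent binary digits, the $k$th equal to 1 with probability $\frac12+\frac1{3\sqrt k}$. Its law has information dimension 1, so it is smoothing. It is also singular, by Kakutani's theorem, so some Lipschitz function is non-differentiable almost surely (Zahorski, 1946). Appendix A.3 realizes every bounded Lipschitz function as a value function. Theorem 2 therefore applies even when the value function has no derivative at almost every state visited.

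## 5. Application: housing with adjustment frictions

Consider an infinite-horizon version of the housing model of DS, with $X_t=\mathbb R^2_{++}$. The state $m=(m_f,m_h)$ consists of financial and housing assets, and $y_f\ge0$.

- A non-adjuster ($d=0$) has $y_h=m_h$ and consumes $c=m_f-y_f$.
- An adjuster ($d=1$) consumes $c=m_f+m_h-y_f-(1+\tau)y_h$, where $\tau>0$.

The next state is $m'=((1+r)y_f+w',y_h)$, with $r>-1$ and i.i.d. lognormal wages. The reward is $\beta^tU(c,y_h)$, with $\beta\in(0,1)$ and $U=-\infty$ off $\mathbb R^2_{++}$. The non-adjuster's equality constraint violates the Slater condition.

**Proposition 1.** *Let Assumption 1 hold. On $\mathbb R_{++}^2$, let $U$ be negative, continuously differentiable and non-decreasing in $c$, with $|c\,\partial_cU|+|y_h\partial_{y_h}U|\le a|U|$ for some $a>0$. Then (E) holds at every state in $X_t$, with multipliers that are functions of the current state. Concavity of $U$ is not required.*

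*Proof.* Let $\delta=\max_i|\log(\tilde m_i/m_i)|$. An agent at $\tilde m$ can copy the discrete choices and budget shares of an agent at $m$. All quantities then stay within a factor $e^\delta$ of each other, so $|v_t(\tilde m)|\le e^{a\delta}|v_t(m)|$.

Hence $v_t=\beta^tv_0$ grows at most polynomially in $m_i$ and $1/m_i$, and

$$K_t(m)=2a|v_t(m)|(m_f^{-1}+m_h^{-1})$$

is a local Lipschitz constant. Since $m_f'\ge w'$ for every feasible post-state, lognormal moments give Assumption L. Assumption D holds because $U$ is differentiable and the constraints and transitions are affine.

Condition (3) holds with $J=\operatorname{diag}(0,1-d)$. Iterating (4) gives

$$\omega_t(m,h)\le2|h|\,\mathbb E\big[K_j(m_j)\mathbf 1\{d_t=\dots=d_{j-1}=0\}\big].$$

On this event $m_{h,j}=m_h$ and $m_{f,j}\ge w_j$. Since $v_0$ is negative and non-decreasing in $m_f$, we have $K_j(m_j)\le\beta^jK_0(w_j,m_h)$. Letting $j\to\infty$ gives $\omega_t=0$. ∎

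## 6. Conclusions

Under the assumptions of Theorem 1, multipliers exist, and they need memory only on a null set of states. For Lipschitz problems, Theorems 2 and 3 identify the additive shocks that always remove this memory.

Two questions remain. We do not know whether every smoothing law with dependent coordinates is flat, or whether Theorem 2 holds with Assumption C in place of L.

## Appendix: Proofs

### A.1. Tools

We use two published results.

**(T1)** *Projection and selection* (Castaing and Valadier, 1977, Theorems III.22–23). Let $X$ be standard Borel with universal $\sigma$-algebra $\mathcal U$, let $Y$ be Polish, and let $A\in\mathcal U\otimes\mathcal B(Y)$. Then the projection of $A$ belongs to $\mathcal U$, and $A$ has a $\mathcal U$-measurable selection on it. Consequently, suprema over $Y$ of $\mathcal U\otimes\mathcal B(Y)$-measurable functions are measurable.

**(T2)** *Supergradients of expectations* (Shapiro et al., 2009, Theorem 7.47). Let $-\phi(k,\eta)$ be a convex normal integrand. Suppose $\Phi=\mathbb E\phi$ is proper, and its domain contains $0$ and has non-empty interior. Then every supergradient of $\Phi$ at $0$ equals $\mathbb E\theta+\zeta_0$. Here $\theta(\eta)$ is an integrable selection of supergradients of $\phi(\cdot,\eta)$ at $0$, and $\zeta_0\cdot k\ge0$ on the domain of $\Phi$.

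We also use the fact that the space $\mathcal L^0$ of random vectors on a standard probability space is Polish under convergence in probability, and admits a jointly Borel choice of representatives.

### A.2. Proof of Theorem 1

Write $\ell(h,k)=\nabla_mu_t\cdot h+\nabla_yu_t\cdot k$. For later use, we allow $b$ to be either of

$$b_t=\mathrm Dv_t,\qquad\text{or, under L,}\qquad b_t(x,h)=\liminf_j\Delta^{\pi_j}[v_t(s,\cdot)](m,h),\tag{5}$$

where $(\pi_j)$ is a fixed vanishing sequence. We construct $L_t(x)$ so that it consists of the gradient of $b_t(x,\cdot)$ whenever this function is linear.

Both choices of $b$ are $\mathcal U\otimes\mathcal B$-measurable. For the first, write the lower limit as a countable supremum of infima over $\epsilon<1/j$ and over $\tilde h$ in rational balls containing $h$, and use (T1). By (T1) again, the set where $b_t(x,\cdot)$ is linear is measurable.

**Step 1: A starting family.** We define finite superlinear functions $p^0_t(x,\cdot)$, measurable in $x$, such that

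$$p^0_{t+1}(x',Bk)\ge-\kappa_0|k|\quad(k\in N),\qquad\text{with }\kappa_0\text{ integrable}.\tag{6}$$

Under L, take $p_t^0(x,h)=-K_t(x)|h|$ and $N=\mathbb R^{N_Y}$.

Under C, mixing frozen plans shows that $V_t(x;\cdot)$ is concave. It is at most $v_t(s,\cdot)$, with equality at $m$. By (i) it exceeds $-\infty$ near $m$, so it is finite and Lipschitz near $m$. Let $p_t^0(x,\cdot)$ be its directional derivative at $m$. Plans lie in a countable product of spaces $\mathcal L^0$, and feasibility, integrability and payoff are Borel in the state and the plan. Thus (T1) makes $V_t$, and hence $p_t^0$, measurable.

Let $k^1,\dots,k^I$ be small generators of $N$. By (ii),

$$\max_i\big[V_{t+1}(x';m'+Bk^i)-v_{t+1}(x')\big]^-$$

is integrable. Every $k\in N$ is a non-negative combination of the $k^i$ with total weight $O(|k|)$. Concavity therefore gives

$$V_{t+1}(x';m'+Bk)-v_{t+1}(x')\ge-\kappa_0|k|$$

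for small $k\in N$, with $\kappa_0$ integrable. This proves (6). It also proves (2), because feasible increments belong to $C$.

Still under C, take an integrable frozen plan from $m+\epsilon h$, with first post-state $y+\epsilon k$. Then $(h,k)\in C$, and the continuation is frozen at $x'$. By concavity of $u_t$ and $V_{t+1}$, its payoff is at most $v_t(x)+\epsilon\ell(h,k)+\epsilon\,\mathbb Ep^0_{t+1}(x',Bk)$. Hence

$$p_t^0(x,h)\le\sup_{k:(h,k)\in C}\big\{\ell(h,k)+\mathbb Ep^0_{t+1}(x',Bk)\big\}.\tag{7}$$

In both cases $p^0\le b$ and $b_t(x,0)=0$. Under L, $b_t(x,\cdot)$ is $K_t(x)$-Lipschitz.

**Step 2: A linearized Bellman inequality.** We claim that

$$b_t(x,h)\ge\ell(h,k)+\mathbb E\,b_{t+1}(x',Bk),\qquad(h,k)\in C.\tag{8}$$

Along feasible pairs $(m+\epsilon h_\epsilon,y+\epsilon k_\epsilon)$ with $(h_\epsilon,k_\epsilon)\to(h,k)$, inequality (1) gives

$$\frac{v_t(s,m+\epsilon h_\epsilon)-v_t(x)}\epsilon\ge\ell(h,k)+\mathbb EQ_\epsilon+o(1),\tag{9}$$

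where $Q_\epsilon=[v_{t+1}(s',F_t(s,d,y+\epsilon k_\epsilon,\eta))-v_{t+1}(x')]/\epsilon$. By (2), the $Q_\epsilon$ have a common integrable lower bound.

Under L, take the pairs supplied by Assumption D. By local Lipschitz continuity, we may replace $h_\epsilon$ by $h$ on the left. Likewise, almost surely $Q_\epsilon$ differs by $o(1)$ from the difference quotient of $v_{t+1}$ in direction $Bk$. Integrating (9) against $\pi_j$ and applying Fatou's lemma proves (8) for the second choice in (5). For the first choice, use a sequence of $\epsilon$ attaining $\mathrm Dv_t(x,h)$.

Under C, choose $(\epsilon_j,h_j)\to(0,h)$ attaining $\mathrm Dv_t(x,h)$. By (i), $C$ projects onto $\mathbb R^n$. Lifting the positive and negative coordinate vectors to $C$ gives $k_j\to k$ with $(h_j,k_j)\in C$. The corresponding pairs are eventually feasible, so (9) and Fatou's lemma apply again.

**Step 3: A superlinear solution below $b$.** Let $\mathcal P$ be the class of families $p=(p_t)$ that are measurable in $x$, finite and superlinear in $h$, and satisfy $p^0\le p\le b$. Where $b_t(x,\cdot)$ is linear, put $(\mathcal Tp)_t(x,\cdot)=b_t(x,\cdot)$. Elsewhere put

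$$(\mathcal Tp)_t(x,h)=\sup_{(\tilde h,k)\in C}\big\{\ell(\tilde h,k)+\mathbb Ep_{t+1}(x',Bk)-K_t(x)|h-\tilde h|\big\}.$$

Under C, this is read with $\tilde h=h$ and no penalty term. The expectations exceed $-\infty$ by (6).

We check that $\mathcal Tp\in\mathcal P$.

- We have $\mathcal Tp\le b$, by (8) and, under L, the Lipschitz property of $b$.
- We have $\mathcal Tp\ge p^0$, by taking $(\tilde h,k)=0$ under L and by (7) under C.
- The function $(\mathcal Tp)_t(x,\cdot)$ is positively homogeneous and superadditive, and vanishes at $0$. It is therefore at most $-p_t^0(x,-h)$, and so finite.
- Truncated versions of the expectation are measurable in $x$ and continuous in $k$. The expectation is thus jointly measurable, and (T1) applies to the supremum.

Since $\mathcal T$ is monotone, $\mathcal T^jp^0$ increases to some $p\in\mathcal P$. We obtain

$$p_t(x,h)\ge\ell(h,k)+\mathbb Ep_{t+1}(x',Bk),\qquad(h,k)\in C.\tag{10}$$

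Where $b_t(x,\cdot)$ is linear this follows from (8), and elsewhere from monotone convergence. Define

$$L_t(x)=\{\lambda:\lambda\cdot h\ge p_t(x,h)\text{ for all }h\}.$$

This set is non-empty, compact and convex, with jointly measurable graph. It is the required singleton where $b_t(x,\cdot)$ is linear. Part 3 follows from $p\ge p^0$.

**Step 4: Propagating a shadow value.** Fix $\lambda\in L_t(x)$. Let $\phi(k,\eta)=p_{t+1}(x',Bk)$ for $k\in N$ and $-\infty$ otherwise, and let $\Phi=\mathbb E\phi$.

Choose $k_0\in C_y\cap\operatorname{int}N$. By (10), $\Phi(k_0)<\infty$. For $k\in N$ and small $\delta>0$, superadditivity gives $\delta\Phi(k)+\Phi(k_0-\delta k)\le\Phi(k_0)$. With (6), this shows that $\Phi$ is finite on $N$.

By (10), the origin maximizes $\ell(h,k)-\lambda\cdot h+\Phi(k)$ over $C$. The interior of this function's domain meets $C$. The sum rule for supergradients therefore gives a supergradient $\bar\theta$ of $\Phi$ at $0$ with

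$$\ell(h,k)-\lambda\cdot h+\bar\theta\cdot k\le0\quad\text{on }C.$$

Let $N^*=\{\zeta:\zeta\cdot k\ge0\text{ on }N\}$. The supergradients of $\phi(\cdot,\eta)$ at $0$ form the set $B^\top L_{t+1}(x')+N^*$. By (T2) and (T1),

$$\bar\theta=\mathbb E\theta+\zeta_0,\qquad\theta=B^\top\lambda'+\zeta,$$

with $\theta$ integrable, $\lambda'\in L_{t+1}(x')$ and $\zeta,\zeta_0\in N^*$. Since $k_0$ is interior to $N$, there is $c>0$ with

$$c|\zeta|\le\zeta\cdot k_0\le\theta\cdot k_0+\kappa_0|k_0|.$$

Thus $\zeta$ and $B^\top\lambda'$ are integrable. Dropping the terms in $N^*$ yields

$$\ell(h,k)-\lambda\cdot h+\mathbb E[B^\top\lambda']\cdot k\le0\quad\text{on }C.$$

Farkas' lemma now supplies $\mu$ satisfying (E).

**Step 5: Selection.** Regard $\lambda'$ as an element of $\mathcal L^0$. The condition $\lambda'\in L_{t+1}(x')$ a.s. means that

$$\mathbb E\min\{1,(p_{t+1}(x',h)-\lambda'\cdot h)^+\}=0$$

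for all rational $h$. These expectations, and truncations of those in (E), are measurable in $x$ and continuous in $\lambda'$. The set of solutions $(x,\lambda;\mu,\lambda')$ is therefore jointly measurable. Applying (T1) and choosing representatives gives $\mu_t$ and $\Psi_t$. This proves part 1.

**Step 6: Almost every state is regular.** We use a one-sided form of Stepanov's argument. Fix $(t,s)$ and write $v=v_t(s,\cdot)$. For a rational open ball $O$ and an integer $j$, let $A$ consist of the $m\in O$ such that $v(m)$ is finite and

$$v(\tilde m)\ge v(m)-j|\tilde m-m|\quad\text{for all }\tilde m\in O.$$

These countably many sets cover the $s$-section of $X_t$, by L or by $v\ge V_t$.

For non-empty $A$, put $f(\tilde m)=\sup_{m\in A}\{v(m)-j|\tilde m-m|\}$. Then $f\le v$ on $O$, $f=v$ on $A$, and $f$ is Lipschitz. At almost every $m\in A$, $f$ is differentiable and $A$ has density one.

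At such a point, $f\le v$ gives $\mathrm Dv_t(x,h)\ge\nabla f(m)\cdot h$. Density gives $h_\epsilon\to h$ with $m+\epsilon h_\epsilon\in A$, and hence the reverse inequality. Taking $b=\mathrm Dv$ completes part 2. ∎

### A.3. Proof of Theorem 2

**1 implies 2.** Let $(\pi_j)$ be a sequence witnessing that $\nu$ is smoothing.

We first localize. For a date $t$, a rational ball $O$ and an integer $M$, consider the set of $s$ for which $v_t(s,\cdot)$ is $M$-Lipschitz and bounded by $M$ on the doubled ball. It is measurable by (T1). Multiply $v_t$ by its indicator and by a Lipschitz cutoff that equals one on $O$ and has compact support in the doubled ball.

This produces countably many bounded functions $f(s,m)$, each Lipschitz in $m$ uniformly in $s$. For every $x\in X_t$, one of them agrees with $v_t(s,\cdot)$ near $m$.

Pass to a subsequence along which

$$\Delta^{\pi_j}f(x_t,h)\rightharpoonup\xi_{t,f,h}\quad\text{weakly in }L^2(\sigma(x_t))$$

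for every shocked date $t$, every such $f$ and every rational $h$. Here $\Delta$ acts on the variable $m$.

Let $\alpha(s)$ be bounded and Borel, and let $\varphi\in C_c^\infty(\mathbb R^n)$. Uniformly in $x$,

$$\varphi(m)\Delta^{\pi_j}f(x,h)=\Delta^{\pi_j}(\varphi f)(x,h)-f(x)\nabla\varphi(m)\cdot h+o(1).$$

The middle term cancels when summed over a zero-sum triple. Conditioning on $(s_t,\hat m_t)$ therefore gives

$$\Big|\mathbb E\Big[\alpha(s_t)\varphi(m_t)\sum_i\Delta^{\pi_j}f(x_t,h_i)\Big]\Big|\le\text{const}\cdot\Gamma_{\pi_j}(\mathbf h)+o(1)\to0.$$

The products $\alpha\varphi$ span a dense subspace. Hence $\sum_i\xi_{t,f,h_i}=0$ almost surely for rational zero-sum triples, so $h\mapsto\xi_{t,f,h}$ is additive on $\mathbb Q^n$.

Enumerate the indices $(t,f,h)$. By Mazur's lemma, there is a finite convex combination $\tilde\pi_j$ of $\{\pi_l:l\ge j\}$ such that

$$\|\Delta^{\tilde\pi_j}f(x_t,h)-\xi_{t,f,h}\|_2\le2^{-j}$$

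for the first $j$ indices. The sequence $(\tilde\pi_j)$ is vanishing, and convergence now holds almost surely. The averaged quotients are equi-Lipschitz in $h$, so they converge for all $h$ to a linear function.

Use $(\tilde\pi_j)$ in (5). Then $b_t(x_t,\cdot)$ is almost surely linear at every shocked date, so $L_t(x_t)$ is almost surely a singleton. The Euler process of A.2 is Markov at these dates and at date 0.

**2 implies 3.** This is immediate.

**3 implies 1.** Suppose $\nu$ is not smoothing. Enumerate the rational zero-sum triples as $\mathbf h^1,\mathbf h^2,\dots$. There is an integer $A$ such that

$$\sum_{a\le A}\Gamma_\pi(\mathbf h^a)>1/A\quad\text{for every scale average }\pi\text{ on }(0,1/A].$$

Otherwise some vanishing sequence would work for all rational triples. It would then work for all triples, since $\Gamma_\pi(\mathbf h)$ is Lipschitz in $\mathbf h$ uniformly in $\pi$.

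The $A$-tuples of 1-Lipschitz functions vanishing at $0$ form a convex set that is compact under locally uniform convergence. On this set, $\sum_a\Gamma_\pi(f_a,\mathbf h^a)$ is affine and continuous. For any finite set of scales in $(0,1/A]$, the minimax theorem gives a tuple with

$$\sum_a\Gamma_{\delta_\epsilon}(f_a,\mathbf h^a)\le-1/A$$

at each of those scales. By compactness, one tuple works for all $\epsilon\in(0,1/A]$.

Truncating the $f_a$ at a high level leaves them unchanged on a large ball, and so changes these sums by a uniformly small amount. We may therefore take the $f_a$ bounded, with $-1/(2A)$ on the right. If $(a,i)$ is uniform on $\{1,\dots,A\}\times\{1,2,3\}$ and independent of $e\sim\nu$, then

$$\mathbb E[f_a(e+yh^a_i)-f_a(e)]\le-\frac{y}{6A^2},\qquad0\le y\le1/A.\tag{11}$$

Now build a problem with $T=1$.

- At date 0 the agent chooses $y\in[0,1/A]$ and receives $y/(7A^2)$. Any other post-state coordinates are idle. The next state is $s_1=a$, $m_1=yh_i^a+e$.
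- At date 1 the agent chooses $d\in\mathbb R^n$ and a post-state $r\in\mathbb R^n$ with $r_l\ge\pm(d_l-m_l)$. The reward is $f_a(d)-\sum_lr_l$.

Then $v_1(a,m)=f_a(m)$, Assumptions 1, D and L hold, and date 1 is $\nu$-shocked. By (11), $y=0$ is optimal, so (E) requires

$$\frac1{7A^2}+\mu+\mathbb E[h_i^a\cdot\lambda_1]=0,\qquad\mu\ge0.$$

If $\lambda_1$ is a function of $x_1=(a,e)$, the expectation vanishes because $\sum_ih_i^a=0$. This is a contradiction.

**Countable $D$.** Replace date 1 by the following dates $t\ge1$, with state $(a,z,m)$ and $z_1=0$. The agent chooses a report $z'\in2^{-t}\mathbb Z^n$ and a post-state $(q,r)$ subject to

$$|q_l-z'_l|\le2^{-t},\qquad r_l\ge|q_l-m_l|.$$

These are affine inequalities. The reward is $f_a(z')-f_a(z)-\sum_lr_l$, and $m'=q$.

Put $\delta_t=f_a(z_t)-f_a(m_t)$. Every plan has $u_t\le\delta_{t+1}-\delta_t$ and $|\delta_{t+1}|\le\sqrt n\,2^{-t}$. The first inequality is an equality for $q=m$, $r=0$ and $z'=2^{-t}\lfloor2^tm\rfloor$. Thus positive rewards are summable and $v_t=f_a(m)-f_a(z)$.

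Assumptions 1, D and L follow. Assumption C holds because any perturbation can be undone in one period at finite cost. The contradiction at date 0 is unchanged. ∎

### A.4. Proofs of Theorem 3 and Corollary 2

**Flat laws are smoothing.** Let $\bar\rho_k$ be the level-$k$ histogram density of $\nu$, and let $\epsilon=2^{-k}$. The total variation of $\bar\rho_k$ is $R_k/\epsilon$.

For 1-Lipschitz $f$, the function $z\mapsto\int f(e+z)\bar\rho_k(e)\,de$ therefore has an $(R_k/\epsilon)$-Lipschitz gradient. It differs from $\int f(e+z)\,\nu(de)$ by at most $\sqrt n\,\epsilon$. Taylor's formula gives

$$\Gamma_{\delta_{M\epsilon}}(\mathbf h)\le\frac{6\sqrt n}M+\frac{MR_k}2\sum_i|h_i|^2.$$

Take a subsequence with $R_k\to0$, and let $M\to\infty$ so slowly that $MR_k\to0$ and $M\epsilon\to0$.

For the converse we work on $\mathbb R$. Let $\gamma_\tau$ be the centred Gaussian density of variance $\tau$. The first lemma is a blow-up argument in the spirit of tangent measures (Preiss, 1987). It shows that a certain ratio must vary at every scale where $\nu$ is rough.

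**Lemma 1.** *For each $c_0>0$ there is $c>0$ with the following property. Let $\nu$ be a law on $\mathbb R$, and let $\rho=\nu*\gamma_1$. Let $\Pi$ be a finitely supported positive measure on $(0,\infty)$ such that*

$$\psi(\xi)=\int(1-e^{-r^2\xi^2/2})\,\Pi(dr)$$

*has $\psi(1)=1$. Suppose $\sigma'=\int(\rho*\gamma_{r^2}-\rho)\,\Pi(dr)$, and put $Z=\sigma/\rho$. If $\|\rho'\|_1\ge c_0$, then $|Z'|\ge c(1+|Z|)$ with $\rho$-probability at least $c$.*

*Proof.* Otherwise there is a sequence of such data with

$$q_j=\rho_j\min\{1,|Z_j'|/(1+|Z_j|)\}\to0\quad\text{in }L^1.$$

The normalization gives $\int\min(1,r^2)\,d\Pi_j\le3$. Since $\|\gamma_{1+r^2}-\gamma_1\|_{W^{1,1}}=O(\min(1,r^2))$, the norms $\|\sigma_j'\|_1$ and $\|\sigma_j''\|_1$ are bounded.

*Choice of base points.* For $q\ge0$, the function

$$\mathcal M_jq(x)=\frac1{\rho_j(x)}\int\frac{q(x+y)}{1+y^2}\,dy$$

has $\rho_j$-mean at most $4\|q\|_1$. By Cauchy–Schwarz, $\int(\rho_j')^2/\rho_j\le1$, and hence $|\rho_j'|/\rho_j\ge c_0/2$ with probability at least $c_0^2/4$. Markov's inequality gives points $x_j$ in this event at which $\mathcal M_j(\rho_j+|\sigma_j'|+|\sigma_j''|)$ is bounded and $\mathcal M_jq_j\to0$.

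Translate $x_j$ to $0$, and divide $\nu_j,\rho_j,\sigma_j,q_j$ by $\rho_j(x_j)$. Now $\rho_j$, $|\sigma_j'|$ and $|\sigma_j''|$ have bounded integrals against $(1+y^2)^{-1}$. The same then holds for $\nu_j$. Also $q_j\to0$ in $L^1_{\rm loc}$.

*Passage to the limit.* Along a subsequence, $\nu_j$ converges vaguely, and $\rho_j$ converges in $C^1_{\rm loc}$ to the Gaussian convolution $\rho$ of the limit. We have

$$\rho(0)=1,\qquad\rho>0,\qquad|\rho'(0)|\ge c_0/2,\qquad\int\frac{\rho(y)}{1+y^2}\,dy<\infty.$$

Put $a_j=1/(1+|Z_j(0)|)$. We may assume $a_j\to a$ and $a_jZ_j(0)\to z$, with $a+|z|=1$.

The $\sigma_j'$ are locally uniformly bounded, so $a_j\sigma_j$ and $a_jZ_j$ are locally bounded in $C^1$. Since $q_j\to0$, the derivatives $a_jZ_j'$ tend to zero locally in measure, and hence in $L^1_{\rm loc}$. Therefore $a_j\sigma_j\to z\rho$ locally uniformly. By the weighted bounds, $a_j\sigma_j'\to z\rho'$ and $\rho_j\to\rho$ as tempered distributions.

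On compact subsets of $\mathbb R\setminus\{0\}$, the $\psi_j$ are bounded away from zero and bounded in every $C^k$. We may thus assume that $\psi_j\to\psi>0$ smoothly there. Taking limits in $a_j\widehat{\sigma_j'}=-a_j\psi_j\hat\rho_j$ gives

$$(iz\xi+a\psi(\xi))\,\hat\rho=0\quad\text{on }\mathbb R\setminus\{0\}.$$

The factor does not vanish, so $\hat\rho$ is supported at $0$ and $\rho$ is a polynomial. The weighted integrability forces $\rho$ to be constant, contradicting $\rho'(0)\ne0$. ∎

The second lemma bounds the variation of this ratio summed over all scales.

**Lemma 2.** *Let $\nu$ be a law on $\mathbb R$ and let $\sigma\in L^1$. Put $\rho_\tau=\nu*\gamma_\tau$ and $Z_\tau=(\sigma*\gamma_\tau)/\rho_\tau$. With $0/0=0$, define*

$$I(\tau)=\iint\frac{Z_\tau(y)^2\,Z_\tau'(x)^2}{(Z_\tau(x)^2+Z_\tau(y)^2)^{3/2}}\,\rho_\tau(x)\rho_\tau(y)\,dx\,dy.$$

*Then $\int_0^\infty I(\tau)\,d\tau\le2\|\sigma\|_1$.*

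*Proof.* Let $\Phi(a,b)=\sqrt{\delta^2+a^2+b^2}$ and $P=\rho_\tau(x)\rho_\tau(y)$, and put $Y=P\,\Phi(Z_\tau(x),Z_\tau(y))$. The functions $P$, $PZ_\tau(x)$ and $PZ_\tau(y)$ solve the heat equation in $(x,y)$. The chain rule gives

$$\big(\partial_\tau-\tfrac12\partial_x^2-\tfrac12\partial_y^2\big)Y=-\tfrac12P\big(\Phi_{11}Z_\tau'(x)^2+\Phi_{22}Z_\tau'(y)^2\big).$$

Moreover, $Y\ge0$ and $\iint Y\le\delta+2\|\sigma\|_1$ for every $\tau$.

Integrate over $[\tau_0,\tau_1]$ against spatial cutoffs that increase to one and whose Laplacians tend uniformly to zero. By symmetry,

$$\int_{\tau_0}^{\tau_1}\iint P\,\Phi_{11}Z_\tau'(x)^2\le\delta+2\|\sigma\|_1.$$

Since $\Phi_{11}=(\delta^2+b^2)/\Phi^3$, Fatou's lemma as $\delta\downarrow0$ finishes the proof. ∎

**A quantitative bound.** Fix a law $\nu$ on $\mathbb R$ and a scale average $\pi$. Let $\sigma$ be the distribution function of the signed measure $\int r^{-1}(\nu*\gamma_{r^2}-\nu)\,\pi(dr)$, and let $W$ be standard normal. For $f'\in C_c^\infty$,

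$$-\int f'\sigma=\tfrac12\mathbb E\,\Gamma_\pi(f,(W,-W,0)).$$

Hence

$$\|\sigma\|_1\le\tfrac12\mathbb E\,\Gamma_\pi((W,-W,0)).\tag{12}$$

Define

$$\alpha(\epsilon)=\epsilon\|\rho_{\epsilon^2}'\|_1,\qquad w(\epsilon)=\int\frac\epsilon r\big(1-e^{-r^2/(2\epsilon^2)}\big)\,\pi(dr).$$

Suppose $\alpha(\epsilon)\ge c_0$. Lemma 1 applies to the law of $e/\epsilon$, with $\Pi$ placing mass $\epsilon\pi(\{r\})/(rw(\epsilon))$ at $r/\epsilon$, and with $Z(x)=Z_{\epsilon^2}(\epsilon x)/w(\epsilon)$.

Let $p_l$, $l\in\mathbb Z$, be the probability that $|Z'|\ge c(1+|Z|)$ and $2^l\le|Z|<2^{l+1}$. Zeros of $Z$ at which $Z'\ne0$ are isolated, so $\sum_lp_l\ge c$. Keep only the pairs $(x,y)$ lying in the same such event. By Cauchy–Schwarz,

$$\frac{\epsilon^2I(\epsilon^2)}{w(\epsilon)}\ge8^{-3/2}c^2\sum_lp_l^2\,\frac{(1+2^l)^2}{2^l}\ge\frac{8^{-3/2}c^4}{\sum_l2^l(1+2^l)^{-2}}=:c_1>0.$$

The constant $c_1$ depends only on $c_0$. Lemma 2, with $\tau=\epsilon^2$, now gives

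$$c_1\int_{\{\alpha\ge c_0\}}w(\epsilon)\,\frac{d\epsilon}\epsilon\le\|\sigma\|_1.\tag{13}$$

On the other hand, integrating over $\epsilon\le r$ in the definition of $w$ gives

$$\int_0^{\max\operatorname{supp}\pi}w(\epsilon)\,\frac{d\epsilon}\epsilon\ge1-e^{-1/2}.\tag{14}$$

**Smoothing product laws are flat.** Every marginal of a smoothing law is smoothing with the same sequence $(\pi_j)$. By (12) and dominated convergence, the associated norms $\|\sigma_j\|_1$ tend to zero.

Fix $c_0\in(0,1)$. The weight $w$ does not depend on the marginal. Summing (13) over the marginals and comparing with (14), we find arbitrarily small $\epsilon$ at which every marginal has $\alpha(\epsilon)<c_0$.

Choose $M\in[c_0^{-1/2},2c_0^{-1/2}]$ with $M\epsilon=2^{-k}$. For a marginal $\nu_i$, let $\rho=\nu_i*\gamma_{\epsilon^2}$. Then $R_k(\rho)\le M\epsilon\|\rho'\|_1\le Mc_0$. Summing over level-$k$ cells,

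$$\sum_Q\sup_Q\rho\le\frac1{M\epsilon}+\frac{c_0}\epsilon.$$

If $e$ and $e+\epsilon W$ lie in different cells, then either $|W|>\sqrt M$, or $e+\epsilon W$ is within $\sqrt M\epsilon$ of a grid point. This has probability at most $3M^{-1/2}+2\sqrt Mc_0$. The difference between $R_k(\nu_i)$ and $R_k(\rho)$ is at most four times that probability. Hence

$$R_k(\nu_i)\le12M^{-1/2}+9Mc_0\le30\,c_0^{1/4}.$$

For a product law, $R_k(\nu)=\sum_iR_k(\nu_i)$. Since $c_0$ is arbitrary, $\nu$ is flat. This proves Theorem 3. ∎

**Proof of Corollary 2.** Each cube has $2n$ neighbours, and $R_{k+l}(\bar\rho_k)=2^{-l}R_k(\nu)$. Therefore

$$R_{k+l}(\nu)\le2n\|\bar\rho_{k+l}-\bar\rho_k\|_1+2n\,2^{-l}.$$

It suffices to show that the norm has lower limit zero for each fixed $l$.

If $\nu$ has a density, the histograms converge in $L^1$. If its upper information dimension is $n$, then $nl-(H_{k+l}-H_k)\ge0$ has lower limit zero. This quantity is the relative entropy of $\bar\rho_{k+l}$ with respect to $\bar\rho_k$, so Pinsker's inequality applies.

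Finally, let all binary digits of all coordinates be independent and equal to 1 with probability $p\in(0,1)\setminus\{\frac12\}$. Comparing sibling cells gives $R_k\ge|2p-1|$ for all $k\ge1$. By Theorem 3, this law is not smoothing. It is atomless, has support $[0,1]^n$, and its information dimension tends to $n$ as $p\to\frac12$. ∎

## References

Alberti, G. and Marchese, A. (2016). On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geometric and Functional Analysis*, 26:1–66.

Álvarez, S., Deride, J., and Hermosilla, C. (2026). On the value function of convex Bolza problems governed by stochastic difference equations. arXiv:2601.05207.

Carroll, C. D. (2006). The method of endogenous gridpoints for solving dynamic stochastic optimization problems. *Economics Letters*, 91:312–320.

Castaing, C. and Valadier, M. (1977). *Convex Analysis and Measurable Multifunctions*. Springer.

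Clarke, F. H. and Vinter, R. B. (1987). The relationship between the maximum principle and dynamic programming. *SIAM Journal on Control and Optimization*, 25:1291–1311.

Clausen, A. and Strub, C. (2020). Reverse calculus and nested optimization. *Journal of Economic Theory*, 187.

De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics*, 184:1017–1039.

Dobrescu, L. I. and Shanker, A. (2024). Discrete-continuous high-dimensional dynamic optimization. Working paper.

Kydland, F. E. and Prescott, E. C. (1980). Dynamic optimal taxation, rational expectations and optimal control. *Journal of Economic Dynamics and Control*, 2:79–91.

Marimon, R. and Werner, J. (2021). The envelope theorem, Euler and Bellman equations, without differentiability. *Journal of Economic Theory*, 196:105309.

Morand, O., Reffett, K., and Tarafdar, S. (2018). Generalized envelope theorems: Applications to dynamic programming. *Journal of Optimization Theory and Applications*, 176:650–687.

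Mordukhovich, B. S. and Sagara, N. (2019). Subdifferentials of value functions in nonconvex dynamic programming for nonstationary stochastic processes. arXiv:1909.00387.

Pennanen, T. and Perkkiö, A.-P. (2022). Dual solutions in convex stochastic optimization. arXiv:2205.15825.

Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: Distribution, rectifiability, and densities. *Annals of Mathematics*, 125:537–643.

Rincón-Zapatero, J. P. (2020). Differentiability of the value function and Euler equation in non-concave discrete-time stochastic dynamic programming. *Economic Theory Bulletin*, 8:79–88.

Rincón-Zapatero, J. P. and Santos, M. S. (2009). Differentiability of the value function without interiority assumptions. *Journal of Economic Theory*, 144:1948–1964.

Rockafellar, R. T. and Wets, R. J.-B. (1983). Deterministic and stochastic optimization problems of Bolza type in discrete time. *Stochastics*, 10:273–312.

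Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2009). *Lectures on Stochastic Programming*. SIAM.

Weitzman, M. L. (1973). Duality theory for infinite horizon convex models. *Management Science*, 19:783–789.

Zahorski, Z. (1946). Sur l'ensemble des points de non-dérivabilité d'une fonction continue. *Bulletin de la Société Mathématique de France*, 74:147–178.

Zilcha, I. (1976). Characterization by prices of optimal programs under uncertainty. *Journal of Mathematical Economics*, 3:173–183.
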